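# Beyond the log m Speedup: Nonsmooth Convex Optimization with Multiway Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a Lipschitz convex function on $\mathbb R^d$ when each query lists $m$ points and reveals only which one is best. The answer has $\log_2 m$ bits, and for smooth functions Saha, Feldman, Koren and Mansour obtained a speedup of order $\log m$ over pairwise comparisons. They left the nonsmooth case open. We first show that $O(d/(\epsilon^2\log m))$ queries suffice without smoothness, for all $2\le m\le e^d$. Our main result is that $\log m$ is not the limit. Once $\log m$ exceeds a polylogarithm of $d/\epsilon$,
$$\widetilde O\Big(\Big(\frac{d}{\epsilon\log m}\Big)^{4/3}\Big)$$
queries suffice. At $\epsilon=d^{-1/2}$, pairwise comparisons, and even exact function values, require $\Omega(d^2/\log d)$ queries. Winner feedback requires only $\widetilde O(d^2/\log^{4/3}m)$. Large query sets therefore reduce the total number of feedback bits, by a polynomial factor when $m$ is exponential. The algorithm is a momentum method that nearly preserves phase-space volume. An entropy argument shows that it rarely visits the points at which winner feedback cannot solve a proximal problem cheaply.

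## 1 Introduction

People often find it easier to pick a favorite from a menu than to score its items. A system that learns from such choices can decide how long its menus are, so it matters how much a longer menu is worth.

**Optimization with Multiway Preferences.** Saha et al. (2023) posed this question for convex optimization. In their *battling* model, the learner submits $m$ points and sees the index of the one with least loss. They arrange the points in a hypercube, so that the winner determines about $\log m$ independent comparisons. For smooth functions, this divides the query bound of normalized gradient descent by $\log m$. They also give a counting lower bound of $\Omega(d\log(1/\epsilon)/\log m)$, and ask what can be done without smoothness.

**Related Works and Limitations.** Pairwise comparisons are now well understood. Richtárik and Mahran (2026) attain the accelerated rate for smooth functions. Scheinberg and Xiong (2026) obtain $\widetilde O(d/\epsilon^2)$ comparisons for convex preferences under regularity and growth conditions. For Lipschitz convex functions, $\widetilde\Theta(d\min\{d,\epsilon^{-2}\})$ exact function values are sufficient (Protasov, 1996; Shamir, 2017) and necessary (Zhang et al., 2026; see Kerger, 2026, for deterministic algorithms at high accuracy). The lower bound covers pairwise comparisons, batched or not. None of these works treats winner feedback for nonsmooth functions.

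**Motivation of Our Work: Is a Winner Worth Only $\log m$ Comparisons?** These results suggest that the nonsmooth complexity should be $d\min\{d,\epsilon^{-2}\}/\log m$. No method that uses a winner query to simulate $O(\log m)$ comparisons can do substantially better. But a winner query can also minimize $f$ over a subspace of dimension nearly $\log m$. At a kink of $f$, such a minimization balances many subgradients at once. We show that this can be exploited for every Lipschitz convex function.

**Our contributions.** Write $\mu=\min\{\log m,d\}$.

1. We give an algorithm for Lipschitz convex functions that uses $O(d/(\epsilon^2\mu))$ queries, with no hidden logarithms (Theorem 2).
2. We give an algorithm that uses $\widetilde O((d/(\epsilon\mu))^{4/3})$ queries (Theorem 5). Up to logarithms, it improves on the first as soon as $\epsilon<\sqrt{\mu/d}$.
3. We deduce that at $\epsilon=d^{-1/2}$, winner feedback beats the best possible pairwise algorithm by a factor $\widetilde\Omega(\mu^{4/3})$ (Corollary 6). The suggested rate is therefore false.

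We do not prove a matching lower bound. Because of logarithmic factors, the improvement over $\log m$ appears only when $m$ is at least quasi-polynomial in $d$.

**Earlier Ideas That We Use.** Local linearity at a random point is used as in Lee et al. (2018). Our proximal subroutine adapts the iterative Hessian sketch of Pilanci and Wainwright (2016) to ordinal feedback. It implements a ball optimization oracle in the sense of Carmon et al. (2020). Evaluating a force at a random time comes from the randomized midpoint method of Shen and Lee (2019). Hamiltonian dynamics has been used for smooth optimization by Fu and Wibisono (2025), among others.

## 2 Preliminaries and Problem Statement

**Notation.** Norms are Euclidean, logarithms are natural, and $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$. For $\epsilon\in(0,1/2]$, put $N=d/\epsilon$ and $L=\log N$. We write "poly" for $N^{O(1)}$, and $\widetilde O,\widetilde\Omega$ hide powers of $L$. The letters $c,C$ denote positive absolute constants.

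### 2.1 Problem Setup

The function $f:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, and has a minimizer $x^*$ with $\|x^*\|\le1$. Other Lipschitz constants and radii follow by scaling. Let $f^*=f(x^*)$.

**Battling (Multiwise-Winner) Feedback.** A query is a list of at most $m$ points of $\mathbb R^d$. The answer is the first index at which $f$ is smallest.

**Objective.** A point $x$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$. Let $\mathsf Q_m(d,\epsilon)$ be the least number of queries with which a randomized algorithm returns such a point with probability at least $0.9$, for every $f$.

### 2.2 Level Sets

For $\ell>f^*$ and $\rho\ge0$, define
$$K_\ell=\{f\le\ell\},\qquad \delta(x,\ell)=\operatorname{dist}(x,K_\ell),\qquad U(x,\ell)=\tfrac12\delta(x,\ell)^2,\qquad f_\rho(x)=\min_{\|y-x\|\le\rho}f(y).$$
Gradients are taken in $x$, so $x-\nabla U(x,\ell)$ is the projection of $x$ onto $K_\ell$. The next lemma is proved in Appendix C.

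**Lemma 1.**

1. $U(\cdot,\ell)$ is convex with a $1$-Lipschitz gradient. Moreover $\|\nabla U\|^2=2U$ and $\langle\nabla U(x,\ell),x-x^*\rangle\ge0$.
2. If $f^*<\ell'<\ell\le f(x)$, then
$$\ell-\ell'\le\delta(x,\ell')-\delta(x,\ell)\le(\ell-\ell')\frac{\|x-x^*\|}{\ell'-f^*}.$$
On this range, $\rho\mapsto f_\rho(x)$ is the inverse of $\delta(x,\cdot)$.
3. If $\ell'\le\ell$, then $\|\nabla U(x,\ell')-\nabla U(x,\ell)\|^2\le2\big(U(x,\ell')-U(x,\ell)\big)$.
4. Let $\ell_a=f^*+e^{-a}(\ell-f^*)$. Then $0\le\partial_aU(x,\ell_a)\le\langle\nabla U(x,\ell_a),x-x^*\rangle$ for almost every $a\ge0$.

## 3 Battling Convex Optimization without Smoothness

### 3.1 Proposed Algorithm: Follow-the-Winner

Our first algorithm is a classical evolution strategy with rescaled steps (see Beyer, 2001). We may assume $m\le e^d$, since shorter queries are allowed.

> **Algorithm 1: Follow-the-Winner**
>
> Start at $x=0$. In each round, draw independent standard Gaussians $\xi_1,\dots,\xi_m$, query the points $x+s\xi_i$, receive the winner $o$, and set $x\leftarrow x+\theta\xi_o$. Keep the best iterate, using one more query per round, and return it.

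**Theorem 2 (Convergence of Algorithm 1).** For suitable $s=\Theta(\epsilon/d)$ and $\theta=\Theta(\epsilon\sqrt\mu/d)$, Algorithm 1 shows that $\mathsf Q_m(d,\epsilon)=O(d/(\epsilon^2\mu))$ for all $m\ge2$.

*Proof.* Suppose $f(x)>f^*+\epsilon$. Condition on $o$ and on the losing vectors, and let $\ell$ be the best losing value. Then $\xi_o$ is a Gaussian conditioned on the convex set $K=\{\xi:f(x+s\xi)\le\ell\}$. This set contains the ball of radius $(\ell-f^*)/s$ about $z=(x^*-x)/s$.

Let $p$ be the Gaussian measure of $K$, let $P$ be its Gaussian perimeter, and let $\varphi$ be the Gaussian density. The divergence theorem for the field $(\xi-z)\varphi(\xi)$ gives
$$\int_K\big(d-\|\xi\|^2+\langle z,\xi\rangle\big)\varphi\ \ge\ \frac{\ell-f^*}{s}P.$$
Hence the conditional mean of $\langle\xi_o,x^*-x\rangle$ is at least $(\ell-f^*)P/p-sd$.

Take $s$ to be a small multiple of $\epsilon/d$. A single point then has value at most $f^*+\epsilon/2$ with probability at most $e^{-d}/8$. So $\ell\ge f^*+\epsilon/2$ with probability at least $7/8$. The law of $f(x+s\xi)$ has no atom above $f^*$. With probability at least $1/4$, two of the $m$ values fall below its $1/m$ quantile. In that case $p\le1/m$, and Gaussian isoperimetry (Fact 12) gives $P/p\ge c\sqrt\mu$. Therefore
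$$\mathbb E\langle\xi_o,x^*-x\rangle\ge c\epsilon\sqrt\mu,\qquad \mathbb E\|\xi_o\|^2\le\mathbb E\max_i\|\xi_i\|^2\le Cd.$$
If $\theta$ is a small multiple of $\epsilon\sqrt\mu/d$, then $\|x-x^*\|^2$ decreases in expectation by $c\epsilon^2\mu/d$. The expected time to reach an $\epsilon$-optimal iterate is thus $O(d/(\epsilon^2\mu))$. Markov's inequality finishes the proof. ∎

## 4 Battling Convex Optimization beyond the log m Speedup

**Parameters.** Throughout this section, $\mu\ge C_0L^2$. Set
$$\eta=N^{-C_1},\qquad \zeta=(\eta/N)^{20},\qquad \eta'=\eta\zeta^2,\qquad k=\Big\lfloor\frac{\mu}{C_2L}\Big\rfloor,\qquad \kappa=c_0k,\qquad \lambda=\frac{\epsilon\kappa}{A^2dL}.$$
The first three numbers are working precisions. The constant $c_0$ is small, and the constants $C_1,C_2,A,C_0$ are large and chosen in that order. Unnamed constants in the analysis do not depend on $A$. Since $d\ge C_0$, we may assume $A\le N$.

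### 4.1 A Ball Oracle from Winner Feedback

One query can contain a very fine net of a set of dimension $O(k)$. This lets us differentiate $f$ even after minimizing it over a low-dimensional ellipsoid.

**Lemma 3 (Normals).** Let $S$ be an origin-symmetric ellipsoid of dimension at most $k+1$ inside the unit ball, and let $F(y)=\min_{z\in S}f(y+z)$. Suppose $\|q\|\le N^5$ and $F(q)\ge f^*+\epsilon/2$. With $\lceil d/k\rceil$ queries, we can compute a unit vector $\hat n$ with the following property. With probability at least $1-\eta'$, there are a unit vector $e$ and a number $\beta\in(0,1]$ such that $\|\hat n-e\|\le\eta'$ and
$$F(y)\ge F(q)+\beta\big(\langle e,y-q\rangle-\eta'\big)\qquad\text{for all }y.$$

We want to minimize $f$ over a full-dimensional ball at nearly the same cost. This is possible where the level sets bend in at most about $\kappa$ directions.

To make this precise, let $W(x,\ell)$ equal $\delta^2/2$ when $\delta=\delta(x,\ell)\le2\lambda$, and $2\lambda\delta-2\lambda^2$ otherwise. This is the Moreau envelope of $2\lambda\,\delta(\cdot,\ell)$. It is convex and $2\lambda$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $W\le U$. Put
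$$H_s(q,\ell)=\mathbb E\,W(q+s\xi,\ell)-W(q,\ell)\ \ge0.$$
Call $q$ **regular** if $H_s(q,\ell)\le2\kappa s^2$ for all $s\in[\eta',1]$ and all $\ell\in[f^*+\epsilon/2,f(q)]$.

**Lemma 4 (Ball Oracle).** There is a randomized procedure $\mathrm{Ball}(q,\rho)$ that makes $O(Ld/k)$ queries and either fails or returns a unit vector $n$. Suppose $\|q\|\le N^5$, $f(q)>f^*+\epsilon$ and $\rho\in[\eta,2\lambda]$. Write $\nabla U(q,f_\rho(q))=\rho n^*$. With probability at least $1-\eta$, both of the following hold:

- if a vector is returned, then $\|n-n^*\|\le\eta$;
- if $q$ is regular, then the procedure does not fail.

Both lemmas are proved in Appendix A.

### 4.2 Proposed Algorithm: Battling-Momentum

Descent methods tend to settle where many pieces of $f$ meet, and such points need not be regular. We instead simulate a particle with position $x$ and velocity $v$ in the potential $U(\cdot,\ell)$, while slowly lowering $\ell$.

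**Algorithm Description.** The method has three ingredients.

**(i) Volume-Preserving Kicks.** Forces are applied through the operation
$$\mathrm{Kick}(\tau,b):\quad(x,v)\leftarrow(x+\tau b,\ v-b),$$
which fixes the *pivot* $x+\tau v$. If $b$ is a function of the pivot, this operation preserves volume, however inaccurate $b$ is. When Ball fails, we add Gaussian noise to $x$. Near irregular points this raises the entropy by $\Omega(\kappa)$, so it cannot happen often.

**(ii) A Random Kick Time.** For a step of length $t$, the pivot time $\tau$ has density $\omega_t/\alpha_t$, where
$$\omega_t(\tau)=\begin{cases}1-(t^2+\tau^2)/2,&0\le\tau\le t,\\ t^2/2,&t<\tau\le2t,\end{cases}\qquad \alpha_t=\int_0^{2t}\omega_t=t-\frac{t^3}6.$$
With this choice, the mean energy gain is of fourth order in $t$, although $\nabla U$ is only Lipschitz.

**(iii) Lowering the Level by Work.** Preferences do not reveal differences between levels. We therefore lower $\ell$ until the potential at the end of the step has risen by a small random amount.

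The remaining parameters are
$$T=\Big\lceil\frac{(AL)^{4/3}}{\epsilon\lambda^{1/3}}\Big\rceil,\qquad h=\Big(\frac{\epsilon}{\lambda T}\Big)^{1/4},\qquad w=h^4\lambda^2,\qquad \gamma=\sqrt{\epsilon\lambda},\qquad \sigma=\frac{2\lambda}{\sqrt\kappa}.$$

> **Algorithm 2: Battling-Momentum**
>
> Draw $x,v\sim\mathcal N(0,\eta^2I)$ independently and set $\ell=f(x)$. Repeat the following for $T$ rounds, then return the best recorded point.
>
> 1. **Sample.** Draw $\rho_0\in[\lambda/4,\lambda/2]$, $t\in[0,h]$, $u\in[0,w]$ and $u'\in[w,2w]$ uniformly and independently. Draw $\tau\sim\omega_t/\alpha_t$. Record the points $q_0=x$, $q_1=x+3hv$, $q_2=x+tv$ and $q_3=x+\tau v$.
> 2. **Shake.** With probability $h^4$, set $x\leftarrow x+\sigma\xi$ and end the round. Do the same if any call to Ball below fails, after undoing this round's changes.
> 3. **Brake.** If $f_\lambda(q_1)>f_{\rho_0}(x)$, apply $\mathrm{Kick}\big(3h,\ h\nabla U(q_1,f_\lambda(q_1))\big)$ and end the round.
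> 4. **Raise.** Set $\ell\leftarrow\max\{\ell,f_{\rho_0}(x)\}$.
> 5. **Lower.** Let $\ell'$ solve $U(q_2,\ell')=U(q_2,\ell)+u$.
> 6. **Kick.** If $U(q_3,\ell')\le U(q_3,\ell)+u'$, let $g=\nabla U(q_3,\ell')$. Otherwise let $g=\nabla U(q_3,\ell)$. Apply $\mathrm{Kick}(\tau,\alpha_tg)$.
> 7. **Drift.** Set $x\leftarrow x+tv$, then $v\leftarrow(1-\gamma t)v$ and $\ell\leftarrow\ell'$.

The learner never knows a level as a number. It stores a point at that level and implements lines 3–6 by bisection with Ball, as described in Appendix B.1.

**Theorem 5 (Convergence beyond the $\log m$ Speedup).** If $\mu\ge C_0L^2$, then
$$\mathsf Q_m(d,\epsilon)=O\Big(L^5\Big(\frac{d}{\epsilon\mu}\Big)^{4/3}\Big).$$
Algorithm 2 attains this bound when $\lambda\ge\epsilon^3$ and $T\le d$. Otherwise, Algorithm 1 or a cutting-plane method attains it.

*Proof Sketch.* There is room for only $O(AdL)$ of entropy gain, so irregular points and shakes are rare. By (ii), each step adds only $O(w)$ to the expected energy, so the total energy supplied is $O(\gamma^2)$. This limits the number of brakes and the total rise of the level. It also bounds the sum of $\langle b,\text{pivot}-x^*\rangle$ over all kicks by $O(\gamma)$. Finally, if line 5 usually lowered the level only slightly, convexity would force this sum to be much larger. So $\ell-f^*$ decreases geometrically. The full proof is in Appendix B. ∎

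**Remark 1 (Noisy Feedback).** Suppose each answer is independently correct with probability at least $1-\nu$, for a known $\nu<1/2$. Repeating each query $O(L/(1/2-\nu)^2)$ times and taking the majority recovers every winner with high probability. Both theorems then hold with this extra factor.

### 4.3 Separation from Sign Feedback

**Corollary 6.** Let $\epsilon=d^{-1/2}$ and $C\log^2d\le\log m\le d$. Then
$$\frac{\mathsf Q_2(d,\epsilon)}{\mathsf Q_m(d,\epsilon)}\ \ge\ c\,\frac{(\log m)^{4/3}}{\log^6d}.$$

*Proof.* By Theorem 5, it suffices to show $\mathsf Q_2(d,d^{-1/2})=\Omega(d^2/\log d)$. Two function values simulate one comparison, so we only need to transfer the lower bound of Zhang et al. (Fact 15) from the unit ball to $\mathbb R^d$.

Let $f$ be convex and $1$-Lipschitz on the unit ball. At the cost of one query, assume $f(0)=0$. The function $\phi(x,s)=sf(x/s)+3(s-1)$ is jointly convex on $\{\|x\|\le s\}$. It is $1$-Lipschitz in $x$, and its slope in $s$ lies in $[1,3]$. Put $s(x)=\max\{1,\|x\|\}$. Then $F(x)=\phi(x,s(x))=\min_{s\ge s(x)}\phi(x,s)$ is convex and $4$-Lipschitz. It equals $f$ on the ball and satisfies $F(x)\ge f(x/s(x))$ everywhere.

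One value of $f$ gives one value of $F$, and an $\epsilon$-optimal point for $F/4$ gives a $4\epsilon$-optimal point for $f$. ∎

The ratio is $\omega(\log m)$ once $\log m\ge\log^{19}d$. For $m=2^d$, the learner makes $\widetilde O(\sqrt d)$ queries and receives $\widetilde O(d^{3/2})$ bits in total. Every pairwise learner needs $\widetilde\Omega(d^2)$ bits.

## 5 Perspective

Winner feedback retains its $\log m$ speedup without smoothness, and for large $m$ it can do strictly better. Together with the cutting-plane bound in Appendix B, our results give, for $\mu\ge C_0L^2$,
$$\mathsf Q_m(d,\epsilon)=\widetilde O\Big(\min\Big\{\frac{d}{\epsilon^2\mu},\ \Big(\frac d{\epsilon\mu}\Big)^{4/3},\ \frac{d^2}{\mu}\Big\}\Big).$$
This is consistent with the counting bound of Saha et al. (2023), which limits the bits per query but does not fix the number of bits that a nonsmooth problem needs.

We do not know whether $4/3$ is the right exponent, or whether the first term is optimal for $\epsilon\ge\sqrt{\mu/d}$. It would also be useful to remove the logarithmic factors in Theorem 5, so that the gain appears for polynomial $m$, and to allow constraints on the queried points.

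---

# Supplementary: Beyond the log m Speedup

## A Appendix for Section 4.1

### A.1 Proof of Lemma 3

The function $F$ is convex and $1$-Lipschitz, and $F(x^*)=f^*$. Let $r_1=\eta'N^{-9}$ and $q'=q+r_1\xi$. Almost surely $g=\nabla F(q')$ exists. Put $\beta=\|g\|$ and $e=g/\beta$.

With probability at least $1-\eta'/2$, we have $\|\xi\|\le d$. On this event, $\beta\ge(F(q')-f^*)/\|q'-x^*\|\ge N^{-7}$, and
$$F(y)\ge F(q)+\langle g,y-q\rangle-2\|q'-q\|\ge F(q)+\beta(\langle e,y-q\rangle-\eta').$$
It remains to estimate $e$.

**Local linearity.** The remainder $R(z)=F(q'+z)-F(q')-\langle g,z\rangle$ is convex and nonnegative. The Gaussian smoothing of $F$ at scale $r_1$ has second derivatives at most $1/r_1$. So for the coordinate vectors $e_i$ and any $r_2>0$,
$$\mathbb E\sum_{i=1}^d\big[R(r_2e_i)+R(-r_2e_i)\big]\le dr_2^2/r_1.$$
The convex hull of the points $\pm r_2e_i$ contains the ball of radius $r=r_2/\sqrt d$. By Markov's inequality, with probability at least $1-\eta'/2$ we have $R\le\theta r$ on this ball, where $\theta=2d^{3/2}r_2/(\eta'r_1)$. Choose $r_2$ so that $\theta=\eta'^2N^{-9}$.

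**The queries.** Split the coordinates into $J=\lceil d/k\rceil$ blocks of size at most $k$, and set $n_0=0$. For $j=1,\dots,J$, let $E_j$ be the span of $n_{j-1}$ and block $j$. Query all points $q'+z+rn$, where $z$ ranges over a $\theta r/2$-net of $S$ and $n$ over a $\theta/2$-net of the unit sphere of $E_j$. There are $N^{O(k)}\le m$ such points when $C_2$ is large.

Let $n_j$ be the winning $n$. It minimizes $F(q'+rn)$ over that sphere up to $\theta r$, and hence
$$-\langle g,n_j\rangle\ge\sqrt{\langle g,n_{j-1}\rangle^2+\|g_{\text{block }j}\|^2}-2\theta.$$
By induction, $\hat n=-n_J$ satisfies $\langle g,\hat n\rangle\ge\beta-2d\theta$. Thus $\|\hat n-e\|^2\le4d\theta/\beta\le\eta'^2$. ∎

### A.2 Proof of Lemma 4

Let $\ell=f_\rho(q)$, so $\ell\ge f^*+\epsilon/2$. The minimizer over the ball is $q-\rho n^*$. By the optimality conditions, $f$ has a subgradient $\beta^*n^*$ there. Comparing with $x^*$ gives $\beta^*\ge N^{-7}$. Thus
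$$f(q+z)\ge\ell+\beta^*(\langle n^*,z\rangle+\rho)\qquad\text{for all }z.\tag{1}$$

**The procedure.** Put $c_1=1/4800$ and start from a fixed unit vector $n$. In each iteration, let $\Pi$ be the projection onto $n^\perp$, and draw $G\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1/k)$ entries. Apply Lemma 3 at $q$ to
$$S=\{an+(1-c_1)\Pi Gz:\ a^2+\|z\|^2\le\rho^2\}.$$
If $\|\hat n-n\|\le20\zeta$, return $n$. Otherwise set $n\leftarrow\hat n$. Fail after $\lceil\log_4(1/\zeta)\rceil+2=O(L)$ iterations.

Except with probability $e^{-d/2}$, we have $\|G\|\le3\sqrt{d/k}$ (Fact 13). Then $S$ has radius at most $\epsilon/2$, so Lemma 3 applies. We assume that this bound and the conclusion of Lemma 3 hold in every iteration.

The support function of $S$ is $\rho\|\cdot\|_S$, where
$$\|e\|_S^2=\langle e,n\rangle^2+(1-c_1)^2\|G^\top\Pi e\|^2.$$
We have $f(y)\ge F(y+z)$ for every $z\in S$, and $\eta'\le\rho\zeta^2$. So Lemma 3 gives
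$$f(y)\ge F(q)+\beta\big(\langle e,y-q\rangle+\rho\|e\|_S-\rho\zeta^2\big)\qquad\text{for all }y.\tag{2}$$

**A returned vector is accurate.** On return, $\|e-n\|=O(\zeta)$, so $\|e\|_S\ge1-O(\zeta^2)$. Taking $y=q-\rho n^*$ in (2) gives $F(q)\le\ell+O(\zeta^2)$.

Next take $y=q+z_0$, where $z_0\in S$ attains $F(q)$. This gives $\langle n,z_0\rangle\le-\rho+O(\zeta)$. By the shape of $S$, it follows that $\|z_0+\rho n\|=O(\sqrt{d\zeta})$. Hence $f(q-\rho n)\le\ell+O(\sqrt{d\zeta})$. Now (1) gives $\beta^*\rho\|n-n^*\|^2/2=O(\sqrt{d\zeta})$, so $\|n-n^*\|\le\eta$.

**Regularity bounds a Gaussian width.** Assume $q$ is regular. For a unit vector $e$, define
$$\psi(e)=\sup_{y\in K_\ell}\big(1-\langle e,q-y\rangle/\rho\big).$$
Then $\psi(n^*)=0$ and $\psi(e)\ge\frac12\|e-n^*\|^2$. For $r\in[\zeta,2]$, let $E_r=\{e:\|e\|=1,\ \psi(e)\le r^2\}$.

Every $e\in E_r$ satisfies $\delta(q+s\xi,\ell)\ge\rho(1-r^2)+s\langle e,\xi\rangle$. Also $W\ge\rho^2/2+\rho(\delta-\rho)$, because $W$ is convex in $\delta$. Therefore
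$$H_s(q,\ell)\ge\rho s\,\mathbb E\sup_{e\in E_r}\langle e,\xi\rangle-\rho^2r^2.$$
Regularity at $s=\rho r/\sqrt\kappa\in[\eta',1]$ yields
$$\mathbb E\sup_{e\in E_r}\langle e,\xi\rangle\le3r\sqrt\kappa.\tag{3}$$

**The iteration contracts.** Let $\Delta=\|n-n^*\|$. The set $\Pi E_r$ has radius at most $2(r+\Delta)$. Since $n^*\in E_r$ and projections do not increase Gaussian width, (3) gives $\mathbb E\sup_{e\in E_r}|\langle\Pi e,\xi\rangle|\le6r\sqrt\kappa+\Delta$.

Apply Fact 13 with deviation parameter $\sqrt\kappa$, and take $c_0$ small. Except with probability $O(Le^{-\kappa})$, we have $\|G^\top\Pi n^*\|\le(1+c_1)\|\Pi n^*\|$ and
$$\|G^\top\Pi e\|\ge\|\Pi e\|-c_1(r+\Delta)\qquad\text{for all }e\in E_r\text{ and all powers of two }r\in[\zeta,2].\tag{4}$$
The first inequality gives $\|n^*\|_S\le1$, so $F(q)\ge\ell$ by (1). Applying (2) to $y\in K_\ell$ then shows that the vector $e$ of Lemma 3 satisfies $\psi(e)\le1-\|e\|_S+\zeta^2$.

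Let $r$ be the least power of two in $[\zeta,2]$ with $e\in E_r$. Either $r<2\zeta$, or (4) gives
$$\frac{r^2}4\le\psi(e)\le\Big(\|\Pi e\|^2-(1-c_1)^2\|G^\top\Pi e\|^2\Big)_++\zeta^2\le12c_1(r+\Delta)^2+\zeta^2.$$
In both cases $r\le\Delta/9+3\zeta$. Hence $\|\hat n-n^*\|\le\sqrt2\,r+\eta'\le\Delta/4+6\zeta$.

Within the allowed number of iterations, two consecutive vectors are therefore within $10\zeta$ of $n^*$, and the procedure returns. When $C_0$ is large, all excluded events together have probability at most $\eta$. ∎

## B Appendix for Section 4.2: Proof of Theorem 5

We show that $O(TL^2d/k)$ queries suffice. This is the stated bound, since $T=O(L^{5/3}\epsilon^{-4/3}(d/k)^{1/3})$ and $k=\Theta(\mu/L)$.

**The case $\lambda<\epsilon^3$.** Here $\mu/(d\epsilon^2)=O(L^2)$, and Theorem 2 already gives $O(L^{2/3}(d/(\epsilon\mu))^{4/3})$ queries.

**The case $T>d$.** Run the center-of-gravity method on the unit ball, using Lemma 3 with $S=\{0\}$. If the centroid $q$ is not $\epsilon$-optimal, every $\epsilon/2$-optimal $y$ in the ball satisfies $\langle\hat n,y-q\rangle\le3\eta'-\epsilon/2<0$. So these points survive the cut, and they occupy at least a fraction $(\epsilon/4)^d$ of the ball. By Fact 14, one of the first $O(dL)$ centroids is $\epsilon$-optimal. Returning the best centroid costs $O(Ld^2/k)$ queries in all.

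From now on, $\lambda\ge\epsilon^3$ and $T\le d$. The parameters then satisfy
$$h^4\le\frac1A,\qquad h^4T=\frac\epsilon\lambda=\frac{A^2dL}\kappa,\qquad Tw=\gamma^2,\qquad AL\le\gamma hT\le2AL,\qquad AL\lambda\le\gamma.\tag{5}$$

### B.1 Implementation and Stopping

Call a quantity *negligible* if it is at most $\eta^c\,$poly, with exponents independent of $C_1$. The reciprocals of $\lambda,h,w,\gamma$ are at most poly. So, for large $C_1$, negligible terms are smaller than every other term below, even after summing over all rounds.

A level $\ell$ is stored as a point $p$ with $f(p)=\ell$. A successful call $\mathrm{Ball}(q,\rho)$ gives a point $q-\rho n$ whose value is within $\eta$ of $f_\rho(q)$. This implements lines 3 and 4.

For lines 5 and 6, bisect over $\rho\in\eta\mathbb Z\cap[\eta,2\lambda]$, comparing $q-\rho n$ with $p$. By Lemma 1(2), this finds $\min\{\delta(q,\ell),2\lambda\}$ up to a negligible error. By Lemma 1(3), the final vector $\rho n$ is negligibly far from $\nabla U(q,\ell)$ whenever $\delta(q,\ell)\le2\lambda$. Line 5 takes $\ell'=f_{\rho'}(q_2)$ with $\rho'=(\delta(q_2,\ell)^2+2u)^{1/2}$, rounded to the grid. These radii suffice because of the following observation. After line 4, we have $\delta(q_0,\ell)\le\rho_0$ and $\delta(q_1,\ell)\le\lambda$, so by convexity
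$$\delta(x+sv,\ell)\le\lambda\qquad\text{for all }s\in[0,3h].\tag{6}$$
Each call to Ball uses a fresh seed. A round makes $O(L)$ calls and so costs $O(L^2d/k)$ queries.

For the analysis, *stop* at the first round in which one of the following occurs, and freeze the state as it was at the start of that round.

- **(a)** Some $q_i$ is $\epsilon$-optimal.
- **(b)** Event (a) does not occur, but $\|x\|+\|v\|>N^4$, or a call violates the conclusions of Lemma 4, or a test in line 3 or 6 differs from its exact outcome.

Event (b) has negligible probability. Indeed, kicks have norm at most $2hλ\le1$ and $T\le d$, so the norm bound holds whenever all Gaussian vectors have norm at most $d$. The two tests use the random thresholds $\rho_0$ and $u'$, so a near tie has negligible probability by Lemma 1(2).

Rounds before the stop are *live*. Each live round is a *shake*, a *brake*, or a *step* (one that reaches line 7). Its resulting state is negligibly far from the result of the exact operation on the same starting state. Throughout the live rounds, $\epsilon/2\le\ell-f^*\le$ poly.

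The potentials in B.3–B.5 are poly-Lipschitz on these states, so we compute their changes for exact operations. The entropy argument in B.2 applies directly to the implemented algorithm.

It suffices to prove that the expected number of live rounds is at most $T/20$. Then (a) occurs with probability at least $0.9$, and the returned point is $\epsilon$-optimal.

### B.2 Irregular Points Are Rare

Write $\mathsf{Ent}$ for differential entropy.

**Lemma 7.** Let $(X,V)$ have a bounded density and finite second moments, and let $\xi$ be independent of it. For fixed $\tau$, $s>0$ and $\ell>f^*$,
$$\mathsf{Ent}(X+\sigma\xi,V)-\mathsf{Ent}(X,V)\ \ge\ \frac{\mathbb E\,H_s(X+\tau V,\ell)}{s^2}-\frac\kappa2.$$

*Proof.* Let $\overline W(y)=\int_0^1\mathbb E\,W(y+s\sqrt a\,\xi,\ell)\,da$. This function is $C^2$ and $2\lambda$-Lipschitz, with $0\preceq\nabla^2\overline W\preceq I$. By the heat equation, its Laplacian is $2H_s(\cdot,\ell)/s^2$.

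Put $X'=X+\nabla\overline W(X+\tau V)$. The map $(X,V)\mapsto(X',V)$ is a diffeomorphism. Since $\log(1+z)\ge z/2$ on $[0,1]$, its log-Jacobian is at least $H_s(X+\tau V,\ell)/s^2$. So it increases the entropy by at least the mean of this quantity.

Let $Y=X+\sigma\xi$. Then $\mathbb E\|X'-Y\|^2\le d\sigma^2+4\lambda^2$. Gaussians maximize entropy for a given second moment, so
$$\mathsf{Ent}(Y,V)-\mathsf{Ent}(X',V)=\mathsf{Ent}(Y\mid X',V)-\mathsf{Ent}(X'\mid Y,V)\ge-\frac d2\log\Big(1+\frac{4\lambda^2}{d\sigma^2}\Big)\ge-\frac\kappa2.\qquad∎$$

Call a live round *irregular* if some $q_i$ is not regular.

**Lemma 8.** In expectation, there are $O(T/A)$ irregular rounds and $O(h^4T)$ shakes, and the sum of $H_\sigma(x,\ell)$ over all shakes is $O(\gamma^2)$.

*Proof.* In each round, reveal all of its fresh randomness except the shake vector $\xi$. This includes the seeds of the calls to Ball, and it is independent of the past. Also reveal a discrete *label* containing the following data.

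- The type of the round: stopped, shake, brake or step.
- For a brake or a step: the index and radius of the call to Ball that supplies the kick.
- For a shake: the current level, rounded to a fine grid, and whether the round is irregular.
- For an irregular shake: an index $i$ and a grid pair $(s,\bar\ell)$ with $H_s(q_i,\bar\ell)\ge\kappa s^2$.

By Lemma 1(2), $H_s(q,\ell)/s^2$ is poly-Lipschitz in $(s,\ell)$ on the relevant range. So a grid of polynomial size contains the required pair, and rounding the level changes $H_\sigma(x,\ell)$ by at most $\sigma^2$. Each label thus has $N^{O(1)}$ possible values.

We track the entropy of $(x,v)$ conditional on everything revealed so far. The conditional densities are bounded, by induction on the rounds. The entropy starts above $-CdL$. It ends below $CdL$, because the second moments are at most poly. Revealing a label lowers it by $O(L)$ on average.

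Given the revealed data, the vector $b$ in a kick is a fixed measurable function of the pivot, extended by zero where the call fails. In the coordinates $(x+\tau v,v)$, the kick is a shear. It therefore preserves entropy exactly. Line 7 lowers the entropy by $-d\log(1-\gamma t)\le2d\gamma h$.

By (5) and $T\le d$, the expected total entropy gained in shakes is thus $O(AdL)$. Every shake has nonnegative gain. Applying Lemma 7 conditionally gives two further lower bounds. An irregular shake gains at least $\kappa/2$. Every shake gains at least $\mathbb E H_\sigma(x,\ell)/\sigma^2-\kappa$.

The expected number of irregular shakes is therefore $O(AdL/\kappa)=O(h^4T/A)$. The coin in line 2 is independent of the points $q_i$, so the expected number of irregular rounds is at most $h^{-4}$ times as large. In a live round, Ball can fail only at an irregular point. Hence every other shake comes from the coin, and there are $O(h^4T)$ shakes in expectation. Finally, the expected sum of $H_\sigma$ is $O(\sigma^2(AdL+\kappa h^4T))=O(\gamma^2)$. ∎

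### B.3 The Energy Stays Small

Define the energy $\mathcal E=\frac12\|v\|^2+W(x,\ell)$.

**Lemma 9.** Fix a state satisfying (6), and fix $t,u,u'$ with $f(q_2)>f^*+\epsilon$. Let $Z$ be the change of energy in the exact lines 5–7, before $v$ is multiplied by $1-\gamma t$. For every event $B$,
$$\mathbb E[Z\mathbf 1_B]\le Cw+C\lambda^2\,\mathbb P(B^c).$$

*Proof.* Write $\alpha=\alpha_t$ and $\omega=\omega_t$. Along the line, write
$$U(s)=U(x+sv,\ell),\qquad g_s=\nabla U(x+sv,\ell),\qquad D(s)=U(x+sv,\ell')-U(s)\ge0.$$
The new velocity is $v-\alpha g$, and the new position is $q_2-\alpha(t-\tau)g$. By Lemma 1(3), both $\|g-g_\tau\|$ and $\|\nabla U(q_2,\ell')-g_t\|$ are at most $2\sqrt w=2h^2\lambda$.

We have $W=U$ at the start and $W\le U$ at the end. Expanding $U(\cdot,\ell')$ about $q_2$, and using $U(q_2,\ell')=U(t)+u$, gives $Z\le X+Y+Cw$, where
$$X=U(t)-U(0)-\alpha U'(\tau)+\alpha^2U(\tau)-\alpha(t-\tau)\langle g_\tau,g_t\rangle,\qquad Y=-\alpha D'(\tau)\mathbf 1\{D(\tau)\le u'\}.$$

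*The mean of $X$.* We have $\alpha=t+O(t^3)$ and $\omega=\mathbf 1_{[0,t]}+O(t^2)$ on $[0,2t]$. Therefore
$$\mathbb EX=U(t)-U(0)-\int_0^{2t}\omega U'+I+O(w),\qquad I=\int_0^t\big[tU(s)-(t-s)\langle g_s,g_t\rangle\big]ds.$$
Substitute $\langle g_s,g_t\rangle=U(s)+U(t)-\frac12\|g_s-g_t\|^2$ and integrate by parts:
$$I=-\int_0^t\frac{s^2}2U'(s)\,ds+\int_0^t(t-s)\frac{\|g_s-g_t\|^2}2\,ds.$$
For $0\le s\le t$, convexity and the $1$-Lipschitz gradient give
$$\tfrac12\|g_s-g_t\|^2\le U(s)-U(t)+(t-s)U'(t)\le U(0)-2U(t)+U(2t).$$
Hence
$$U(t)-U(0)+I\le\int_0^t\Big(1-\frac{s^2+t^2}2\Big)U'(s)\,ds+\frac{t^2}2\int_t^{2t}U'(s)\,ds=\int_0^{2t}\omega U'.$$
So $\mathbb EX\le Cw$.

*The mean of $Y$.* We have $\mathbb EY=-\int_0^{2t}\omega\,d\min\{D,u'\}$. The function $\min\{D,u'\}$ takes values in $[0,2w]$, and $\omega$ has supremum and total variation $O(1)$. Integration by parts gives $\mathbb EY\le Cw$.

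*Restricting to $B$.* Note that $X+Y=-\alpha\langle g,v\rangle+O(\lambda^2)$. By (6) and convexity, $U'(s)\le U(s+h)/h\le\lambda^2/(2h)$ on $[0,2h]$.

Let $J$ be the set of $s\in[0,2t]$ with $(U+D)'(s)>\lambda^2/h$. It is an interval, since $U+D$ is convex. On $J$ we have $0<(U+D)'\le2D'$. If $\alpha\langle g,v\rangle>\lambda^2$, then $\tau\in J$ and $D(\tau)\le u'$. Thus $X+Y\ge-C\lambda^2-Y_1$, where
$$Y_1=2\alpha D'(\tau)\mathbf 1\{\tau\in J,\ D(\tau)\le u'\}\ge0.$$
Since $D$ increases on $J$, we have $\mathbb EY_1\le2u'\le4w$. It follows that
$$\mathbb E[(X+Y)\mathbf 1_B]\le\mathbb E[X+Y]+C\lambda^2\mathbb P(B^c)+4w.\qquad∎$$

**Lemma 10.** The expected energy is $O(\gamma^2)$ at every time. In expectation, friction in line 7 removes $O(\gamma^2)$ energy in total, line 4 raises the level by $O(\epsilon)$ in total, and there are $O(h^4T)$ brakes.

*Proof.* A shake adds $H_\sigma(x,\ell)$ to the energy in expectation.

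In a brake, write $\nabla U(q_1,f_\lambda(q_1))=\lambda n$. The point $x$ is within $\lambda/2$ of $K_{f_\lambda(q_1)}$, so $3h\langle n,v\rangle\ge\lambda/2$. The kick $h\lambda n$ lowers the kinetic energy by at least $\lambda^2/6-h^2\lambda^2/2$. It raises $W$ by at most $6h^2\lambda^2$. For large $A$, the energy falls by at least $\lambda^2/8$.

If line 4 raises the level by $r>0$, then $\delta(x,\ell)$ falls from at least $\rho_0+r$ to $\rho_0$, by Lemma 1(2). The energy falls by at least $\lambda r/4$.

For lines 5–7, apply Lemma 9 with $B$ the event that the round is a step. When the brake test is negative, $B^c$ means that the round is a shake or is the stopping round.

By Lemma 8, the positive contributions over all rounds total $O(\gamma^2+Tw+\lambda^2(h^4T+1))=O(\gamma^2)$ in expectation. The energy is nonnegative, and its initial mean is negligible. All four claims follow, using $\gamma^2=\epsilon\lambda=\lambda^2h^4T$. ∎

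### B.4 The Total Impulse Is Small

For an exact kick $b$ with pivot $q$, let $\Gamma=\langle b,q-x^*\rangle$. By Lemma 1(1), $\Gamma\ge0$.

**Lemma 11.** The expected sum of $\Gamma$ over all live brakes and steps is $O(\gamma)$.

*Proof.* We use a standard potential for damped momentum,
$$\Phi=\langle x-x^*,v\rangle+\frac\gamma2\|x-x^*\|^2=\frac\gamma2\Big\|x+\frac v\gamma-x^*\Big\|^2-\frac{\|v\|^2}{2\gamma}.$$
Its mean starts at $O(\gamma)$. By Lemma 10, its mean ends above $-O(\gamma)$.

A kick has $\tau\le3h$ and $\|b\|\le2h\lambda$. It changes $\Phi$ by
$$-(1-\gamma\tau)\Gamma+(2-\gamma\tau)\tau\langle b,v\rangle-\tau(1-\gamma\tau/2)\|b\|^2\le-\Gamma/2+12h^2\lambda\|v\|.$$
By Lemma 10 and (5), the last terms have expected sum $O(Th^2\lambda\gamma)=O(AL\lambda)=O(\gamma)$.

Line 7 preserves $x+v/\gamma$. It therefore raises $\Phi$ by $1/\gamma$ times the energy removed by friction, which is $O(\gamma)$ in total.

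A shake raises $\Phi$ by $\gamma\sigma^2d/2$ in expectation. By Lemma 8, shakes contribute $O(\gamma\sigma^2dh^4T)=O(\gamma\epsilon\lambda d/\kappa)=O(\gamma)$. Summing these changes proves the lemma. ∎

### B.5 The Level Falls Quickly

Call a round *clean* if it is a step and is not irregular. Condition on the state at the start of a round and on $\rho_0$. Suppose the norm bound holds and the exact brake test is negative, since otherwise the round cannot be clean.

Let $\ell$ be the level after line 4, and put $\ell_a=f^*+e^{-a}(\ell-f^*)$. Define $a_0$ by $\ell'=\ell_{a_0}$. Thus $a_0$ is the decrease of $\log(\ell-f^*)$ in the step.

Call a point *good* if it is regular and not $\epsilon$-optimal. Let $\mathcal T=\{s\in[0,h]:x+sv\text{ is good}\}$ if $q_0$ and $q_1$ are good, and let $\mathcal T=\emptyset$ otherwise. Define
$$D(s,a)=U(x+sv,\ell_a)-U(x+sv,\ell),\qquad p(s,a)=\partial_aD(s,a)\,\mathbf 1\{D(s,a)\le w\}.$$
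Given $t\in\mathcal T$, the number $a_0$ solves $D(t,a_0)=u$, where $u$ is uniform on $[0,w]$. So $a_0$ has conditional density $p(t,\cdot)/w$. On the event $\{t\in\mathcal T\}$, it has the sub-probability density
$$\pi(a)=\frac1{hw}\int_{\mathcal T}p(t,a)\,dt.$$

**A concentrated $\pi$ forces a large impulse.** Suppose that $t,\tau\in\mathcal T$, that $\tau<t$, and that the coin in line 2 does not call for a shake. Then the round is a step, except with negligible probability. If $D(\tau,a_0)\le w$, line 6 uses the level $\ell'$. So in all cases $\Gamma\ge\alpha_tp(\tau,a_0)$, by Lemma 1(4).

We have $\omega_t\ge1/2$ on $[0,t]$ and $1-h^4\ge1/2$. Up to a negligible term, this gives
$$\mathbb E[\Gamma\mathbf 1_{\rm step}]\ge\frac1{4hw}\int_0^\infty\iint_{\tau<t;\ \tau,t\in\mathcal T}p(t,a)\,p(\tau,a)\,d\tau\,dt\,da=\frac{hw}8\int_0^\infty\pi(a)^2\,da.\tag{7}$$

**A spread-out $\pi$ forces a large decrease.** Put $\bar a=\sqrt A\,L/T$ and $\theta=A^{-1/4}$. By the Cauchy–Schwarz inequality,
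$$\int_0^{\bar a}(\bar a-a)\pi(a)\,da\le\Big(\bar a^3\int\pi^2\Big)^{1/2}\le\theta\bar a+\frac{\bar a^2}\theta\int\pi^2.$$
A clean round has $t\in\mathcal T$, and $\bar a\le a_0+(\bar a-a_0)_+$. Combining these facts with (7) gives
$$\bar a\,\mathbb P(\text{clean})\le\mathbb E[a_0\mathbf 1_{\rm step}]+\theta\bar a+\frac{8\bar a^2}{\theta hw}\,\mathbb E[\Gamma\mathbf 1_{\rm step}]+\text{negligible}.\tag{8}$$

**Conclusion.** During live rounds, $\log(\ell-f^*)$ stays in an interval of length $O(L)$. By Lemma 10 and $\ell-f^*\ge\epsilon/2$, line 4 raises it by $O(1)$ in expected total. So the expected sum of $a_0$ over all steps is $O(L)$.

Sum (8) over the rounds and apply Lemma 11. By (5), $\gamma/(hw)=T/(h\gamma)\le T^2/(AL)$. Hence
$$\frac{\mathbb E\,\#\{\text{clean rounds}\}}T\le\frac{CL}{\bar aT}+\theta+\frac{C\bar aT}{\theta AL}=O(A^{-1/4}).$$
Every other live round is a shake, a brake, or irregular. By Lemmas 8 and 10 and $h^4\le1/A$, there are $O(T/A)$ such rounds in expectation. For large $A$, the expected number of live rounds is therefore at most $T/20$. This proves Theorem 5. ∎

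## C Some Useful Results

**Proof of Lemma 1.** Part 1 is standard for the squared distance to a convex set containing $x^*$.

For part 2, the set $K_\ell$ contains the $(\ell-\ell')$-neighborhood of $K_{\ell'}$, which gives the lower bound. The function $\delta(x,\cdot)$ is convex and bounded by $\|x-x^*\|$ on $(f^*,\infty)$, which gives the upper bound. The statement about the inverse follows because $f_\rho(x)\le\ell$ exactly when $\delta(x,\ell)\le\rho$.

For part 3, let $y$ and $y'$ be the projections of $x$ onto $K_\ell$ and $K_{\ell'}$. Since $y'\in K_\ell$, we have $\|x-y'\|^2\ge\|x-y\|^2+\|y-y'\|^2$.

For part 4, let $y$ be the projection of $x$ onto $K_{\ell_a}$. By convexity, $x^*+e^{-s}(y-x^*)\in K_{\ell_{a+s}}$ for $s\ge0$. Differentiating the resulting upper bound on $U$ at $s=0$ gives $\partial_aU\le\langle x-y,y-x^*\rangle\le\langle x-y,x-x^*\rangle$. ∎

We use the following known results.

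**Fact 12 (Gaussian isoperimetry; Borell, 1975).** A convex set of standard Gaussian measure $p$ has Gaussian perimeter at least that of a halfspace of measure $p$. For $p\le1/2$, this is at least $cp\sqrt{\log(1/p)}$.

**Fact 13 (Matrix deviation; Liaw et al., 2017).** Let $G\in\mathbb R^{d\times k}$, with $k\le d$, have independent $\mathcal N(0,1/k)$ entries. For bounded $E\subset\mathbb R^d$ and $s\ge0$, with probability at least $1-2e^{-s^2}$,
$$\sup_{z\in E}\big|\|G^\top z\|-\|z\|\big|\le\frac C{\sqrt k}\Big(\mathbb E\sup_{z\in E}|\langle z,\xi\rangle|+s\sup_{z\in E}\|z\|\Big).$$
We also use the standard bound $\mathbb P(\|G\|>3\sqrt{d/k})\le e^{-d/2}$.

**Fact 14 (Grünbaum, 1960).** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Fact 15 (Zhang et al., 2026).** There are absolute constants $L_0,c,\epsilon_0,d_0>0$ with the following property. Let $d\ge d_0$, $0<\epsilon\le\epsilon_0$ and $n=\min\{d,\epsilon^{-2}\}$. Suppose a randomized algorithm, given exact function values, finds an $\epsilon$-optimal point of every convex $L_0$-Lipschitz function on the unit ball with probability at least $1/2$. Then it makes at least $c\,dn/\log n$ queries.
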